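\documentclass[a4paper,reqno,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\def\rss{\mathrm{rss}}
\def\RSS{\mathrm{RSS}}
\def\Beta{\mathrm{Beta}}
\def\R{\mathbb{R}}
\def\bs{\boldsymbol}
\def\E{\bs{E}}
\def\PP{\bs{P}}
\def\y{\bs{y}}
\def\Z{\bs{Z}}
\def\br{\bs{r}}
\def\ba{\bs{a}}
\def\bu{\bs{u}}
\def\bw{\bs{w}}
\def\be{\bs{e}}
\def\et{\bs{\eta}}
\def\eps{\varepsilon}
\def\tilde{\widetilde}

\begin{document}
\title{Model-free Probabilities for Linear Regression\\ without Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davies and D\"umbgen showed that including $m$ Gaussian noise covariates in a least squares fit multiplies the sum of squared residuals by a Beta random variable, whatever the data. In this paper we extend their theorem to any noise with independent standardized entries and bounded sixteenth moments. We bound the Kolmogorov distance to the same Beta law for all data and all dimensions, from a single noise covariate to a single remaining degree of freedom. The bound has no logarithmic factors, none of its three terms can be omitted, and the term involving the kurtosis of the noise has a matching lower bound. For noise with fourth moment 3 the error is $O(m^{-1/2})$ uniformly over all data, and this order is best possible. For other noise the Beta law becomes model-free as $m\to\infty$ if and only if the fit is close to saturation. Special cases include finite sample bounds for the F-test under arbitrary errors, for Hotelling's $T^2$ in every dimension and for the normal vector of a random hyperplane.
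\end{abstract}

\section{Introduction}\label{sec:intro}

One way of judging a group of covariates is to ask how often equally many noise covariates would fit the data at least as well. \cite{DD22} base a method of covariate selection on this question. For Gaussian noise the answer is a Beta probability, and no model for the data is needed. Their proof uses rotational invariance. It therefore says nothing about random signs, sparse noise or the treatment indicators of a randomized experiment. We determine how much of the result survives for such noise.

To be precise, fix $\y\in\R^n$ and a set $\mathcal S_0$ of $k_0\ge0$ linearly independent covariates, and let $\rss_0>0$ be the sum of squared residuals. Include noise covariates $\Z_1,\ldots,\Z_{k-k_0}$, where $k_0<k<n$, and denote the new sum of squared residuals by $\RSS$. Theorem~1 of \cite{DD22} states that for Gaussian noise
\begin{equation}\label{equ:DD}
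\RSS/\rss_0\sim\Beta\bigl((n-k)/2,(k-k_0)/2\bigr).
\end{equation}
For other noise we measure the error in (\ref{equ:DD}) by
\[
\Delta=\sup_x\,\bigl|\PP(\RSS/\rss_0\le x)-\Beta_{(n-k)/2,(k-k_0)/2}(x)\bigr|,
\]
where $\Beta_{a,b}$ is the Beta distribution function. Suppose the entries of the noise are independent copies of a variable $Z$ with mean 0, variance 1 and $\E Z^{16}<\infty$. It follows from Theorem~\ref{the:upper} below that for all data
\begin{equation}\label{equ:free}
\Delta\le C\Bigl(|\E Z^4-3|\,\frac{n-k}{n-k_0}+\frac1{\sqrt{k-k_0}}\Bigr),
\end{equation}
where $C$ depends only on $\E Z^{16}$. No relation between $n$, $k_0$ and $k$ is assumed. Theorem~\ref{the:lower} shows that the first term is really there. So when many noise covariates are included, the single number $\E Z^4$ decides whether (\ref{equ:DD}) remains approximately model-free. Close to saturation even this number ceases to matter.

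Section~\ref{sec:main} contains the two theorems, which take the shape of the residuals into account, and examples showing that the bound is sharp. In Section~\ref{sec:cases} we apply them to the F-test and to two questions about random matrices, and compare them with earlier work. The proofs are collected in the appendix.

\section{Probabilities for non-Gaussian covariates}\label{sec:main}

\subsection{Noise covariates}
Put
\[
N=n-k_0,\qquad m=k-k_0,\qquad d=n-k=N-m.
\]
Let $Q_0$ be the projection onto the orthogonal complement of the span of $\mathcal S_0$. The data enter through the normalized residuals $\br=Q_0\y/\|Q_0\y\|$ and the weights $\ell_i=(Q_0)_{ii}/N$. These satisfy $\sum r_i^2=\sum\ell_i=1$ and $r_i^2/N\le\ell_i\le1/N$. We write
\[
\rho_3=\sum_{i=1}^n|r_i|^3,\qquad \rho_4=\sum_{i=1}^nr_i^4,\qquad
\Lambda=\sum_{i=1}^n(r_i^2+\ell_i)\sqrt{\ell_i},
\]
so that
\begin{equation}\label{equ:basic}
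\rho_4\le\rho_3\le1\quad\text{and}\quad \rho_3/\sqrt N\le\Lambda\le2/\sqrt N .
\end{equation}
The only assumption concerns the noise.

\medskip\noindent
(A) \ The entries $Z_{it}$ of $\Z_1,\ldots,\Z_m$ are independent with $\E Z_{it}=0$, $\E Z_{it}^2=1$ and $\E Z_{it}^{16}\le K$.

\medskip\noindent
The entries may be discrete and need not be identically distributed. Put $\kappa=\max_{i,t}|\E Z_{it}^4-3|$. Throughout, $c$ and $C$ denote positive constants which depend only on $K$.

\begin{Theorem}\label{the:upper}
Under (A), for all $0\le k_0<k<n$ and all data,
\begin{equation}\label{equ:main}
\Delta\le C\Bigl(\kappa\,\frac dN\,\rho_4+\frac{\rho_3}{\sqrt m}+\Lambda\Bigr).
\end{equation}
If each $\Z_t$ is replaced by $\gamma\Z_t+\sqrt{1-\gamma^2}\,\bs G_t$, with $0\le\gamma\le1$ and independent $\bs G_t\sim N_n(\bs0,\bs I)$, then the right hand side may be multiplied by $\gamma^3$.
\end{Theorem}

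The case $\gamma=0$ is (\ref{equ:DD}). In the other direction we have

\begin{Theorem}\label{the:lower}
If (A) holds and all $Z_{it}$ have the same fourth moment, then for all $0\le k_0<k<n$ and all data
\[
\Delta\ge c\,\kappa\,\frac dN\,\rho_4-C\Bigl(\frac{\rho_3}{\sqrt m}+\Lambda\Bigr).
\]
\end{Theorem}

Suppose $m$ real covariates reduce $\rss_0$ to $\rss$, and let $P_Z=\PP(\RSS\le\rss)$ be their P-value with respect to the noise. The F P-value is $P_F=\Beta_{d/2,m/2}(\rss/\rss_0)$. Hence $|P_Z-P_F|$ obeys the bound (\ref{equ:main}), which extends Theorem~2 of \cite{DD22} as well.

\subsection{Model-free noise}
By (\ref{equ:basic}) we always have $\rho_3/\sqrt m+\Lambda\le3/\sqrt m$. Moreover $\rho_4=1$ if $\y$ and the members of $\mathcal S_0$ are distinct coordinate vectors $\be_i$. The two theorems therefore give

\begin{Corollary}\label{cor:free}
Under the assumptions of Theorem~\ref{the:lower},
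\[
c\,\kappa\,\frac dN-\frac C{\sqrt m}\ \le\ \sup_{\y,\mathcal S_0}\Delta\ \le\ C\kappa\,\frac dN+\frac C{\sqrt m}.
\]
For any sequence of data with $m\to\infty$ and fixed $K$, $\Delta\to0$ if and only if $\kappa\rho_4d/N\to0$.
\end{Corollary}

A simple noise with $\kappa=0$ takes the values $-\sqrt3,0,\sqrt3$ with probabilities $1/6,2/3,1/6$. We call it ternary noise. Another is a standardized Bernoulli variable with success probability $1/2-1/\sqrt{12}$. For both, (\ref{equ:DD}) holds up to $C/\sqrt m$ for all data. Random signs have $\kappa=2$, and as $m\to\infty$ they become model-free precisely when $d/N\to0$.

\subsection{Sharpness}
Theorem~\ref{the:lower} deals with the first term of (\ref{equ:main}). For the other two we use ternary noise, for which the first term vanishes.

\smallskip\noindent
(a) Let $k_0=0$ and $\y=\be_1$, fix $m$ and let $n\to\infty$. Then $\rho_3=1$ and $\Lambda\to0$. By the law of large numbers $n(1-\RSS/\rss_0)$ converges in distribution to $\sum_tZ_{1t}^2$, which is three times a $\mathrm{Bin}(m,1/3)$ variable and has an atom of size at least $c/\sqrt m$. For Gaussian noise the limit is $\chi^2_m$. Hence $\liminf\Delta\ge c/\sqrt m$ for every $m$.

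\smallskip\noindent
(b) Let $k_0=0$, $m=1$ and $\y=\be_1+\cdots+\be_s$ with $1\le s\le n$. Then $\RSS=\rss_0$ with probability $\PP(\sum_{i\le s}Z_{i1}=0)\ge c/\sqrt s=c\rho_3$. As $\Lambda\le2\rho_3$, the two sides of (\ref{equ:main}) have the same order for all $s$ and $n$.

\smallskip\noindent
(c) Let $N=2$, $m=1$, and let the range of $Q_0$ be spanned by $\be_1$ and $\y=\be_2+\cdots+\be_n$. Then $\rho_3\to0$ but $\PP(\RSS=0)\to2/3$. So $\Lambda$ cannot be omitted.

\section{Special cases and earlier work}\label{sec:cases}

\subsection{The F-test}
Let $(\y,\mathcal S_0)$ be random, independent of the $\Z_t$ and otherwise arbitrary, subject to linear independence and $\rss_0>0$. Apply the F-test to $\Z_1,\ldots,\Z_m$, or to any invertible linear transformation of them. Conditioning on the data gives
\[
\sup_{0<\alpha<1}|\PP(P_F\le\alpha)-\alpha|\le C\,\E\Bigl(\kappa\,\frac dN\,\rho_4+\frac{\rho_3}{\sqrt m}+\Lambda\Bigr).
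\]
The regression errors may be dependent, heteroscedastic and without moments. The nuisance covariates may be as numerous as we please.

The F-test is exact if either the errors or the tested covariates are orthogonally invariant; see \cite{DD18}, \cite{XIA26} and also \cite{ZDZS26}. The closest quantitative result we know of is that of \cite{XIA26}. Their Theorems~2 and~4 bound the Kolmogorov distance, with H\"older exponent $1/3$ or $1/2$, in terms of the Wasserstein distance of the errors or of the design from orthogonal invariance. They need no independence within the design, so their results are not contained in ours. On the other hand, for fixed $\y$ and a single covariate of random signs neither of their two distances is small, whereas (\ref{equ:main}) is small whenever $\max|r_i|$ and $1/N$ are.

For the t-statistic, which corresponds to $m=1$, \cite{ZDZW25} obtain a normal approximation with error of order $\max(k,\log n)/\sqrt n$. They assume sub-Gaussian covariates and errors, and an error covariance matrix bounded below. The idea that the sensitivity of the F-test is governed by a product of two measures of non-normality, here $\kappa$ and $\rho_4$, goes back to \cite{BW62}.

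\subsection{Random matrices}
If $k_0=0$ and $\y=(1,\ldots,1)^\top$, then $\rss_0/\RSS=1+T^2/(n-1)$, where $T^2$ is Hotelling's statistic for the $n$ rows of the noise matrix. Theorem~\ref{the:upper} shows that its usual F-approximation has error at most $C/\sqrt n$ in every dimension $1\le m<n$. \cite{LPZ26} investigate when this approximation is asymptotically valid, also using successive projections and a Lindeberg replacement. We make no attempt to match their moment conditions.

If $k_0=0$ and $m=n-1$, then $\RSS/\rss_0=(\br^\top\bs\nu)^2$ whenever the $\Z_t$ span a hyperplane with unit normal $\bs\nu$. By (\ref{equ:degenerate}) below they fail to do so with probability at most $C/\sqrt n$. So for every unit vector $\br$, the law of $|\br^\top\bs\nu|$ is within $C/\sqrt n$ of its law for uniformly distributed $\bs\nu$. This may be compared with Theorem~1.4 of \cite{NV18}. For general $\br$ they prove asymptotic normality of $\sqrt n\,\br^\top\bs\nu$, without a rate, for symmetric sub-Gaussian entries.

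When $m/n$ converges to a number in $(0,1)$, central limit theorems for eigenvector statistics of sample covariance matrices are available; see \cite{BMP07}, \cite{PZ08} and \cite{YANG20}. The role of $\kappa\rho_4$ in the limiting variance is known from this literature, so the qualitative criterion of Corollary~\ref{cor:free} is to be expected in that range. To our knowledge the finite sample bounds, and their uniformity in $\mathcal S_0$ and in all three dimensions, are new.

\subsection{Limitations}
We have not tried to obtain numerically useful constants or to minimize the number of moments. The bound (\ref{equ:main}) is on the absolute error. For the best of $q$ independent noise covariates, as used in the step-wise procedure of \cite{DD22}, it yields only $q\Delta$.

\section{Appendix: Technical details and proofs}

As in \cite{DD22} the noise covariates are included one at a time. Lemma~\ref{lem:one} compares a single step with its Gaussian version. Lemma~\ref{lem:resid} shows that the successive residuals are a shrinking multiple of $\br$ plus a vector which is spread out like $(\sqrt{\ell_i})$. The steps are then combined by an induction of the kind used by \cite{BOL82} for martingales. The tail bound in Lemma~\ref{lem:one} uses Stein's method, with the zero bias transformation of \cite{GR97} and a concentration inequality in the spirit of \cite{CS01}.

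We enlarge $K$ so that (A) is preserved when entries are replaced by $N(0,1)$ variables. Three known results will be used.
\begin{itemize}
\item If the entries of $\Z$ satisfy (A), then $\E(\bs v^\top\Z)^{16}\le C\|\bs v\|^{16}$ for all $\bs v$, and $\E(\Z^\top A\Z-\mathrm{tr}A)^8\le C(\mathrm{tr}A^2)^4$ for all symmetric $A$ \citep{WHI60}.
\item If independent centred vectors $\bs Y_i\in\R^j$ have a sum with identity covariance, then on convex sets the law of this sum differs from $N_j(\bs0,\bs I)$ by at most $Cj^{1/4}\sum\E\|\bs Y_i\|^3$ \citep{BEN05}.
\item A log-concave density on $\R$ with variance $s^2$ is bounded by $1/s$ \citep[Lemma~5.5]{LV07}.
\end{itemize}

\subsection{Details and proofs for one noise covariate}

Let $Q$ be an orthogonal projection of rank $p+1\ge2$, let $\ba$ be a unit vector in its range and put $\Pi=Q-\ba\ba^\top$. Let the entries $Z_i$ of $\Z$ satisfy (A), with cumulants $\kappa_{l,i}$. Define
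\[
\xi=\ba^\top\Z,\qquad \et=p^{-1/2}\Pi\Z=\sum_iZ_i\bw_i,\qquad V=\|\et\|^2,\qquad U=\xi^2/V,
\]
with $U=0$ if $V=0$. A star indicates the same function of a standard Gaussian vector. Thus $(1+U^*/p)^{-1}\sim\Beta(p/2,1/2)$. Put
\[
b_i=(Q_{ii}/p)^{1/2},\quad c_i=|a_i|+b_i,\quad \beta=\sum_i(a_i^2+b_i^2)b_i,\quad L=\beta+\sum_i|a_i|^3 .
\]
Coordinates with $b_i=0$ play no part and are ignored. We have $\sum a_i\bw_i=\bs0$, $\|\bw_i\|\le b_i\le p^{-1/2}$ and $|a_i|\le p^{1/2}b_i$. It follows that
\begin{equation}\label{equ:sizes}
\beta\le3p^{-1/2},\quad L\le4,\quad Lp^{-1/2}\le2\beta,\quad \sum c_i^2\le6,\quad \sum c_i^3\le4L .
\end{equation}
Finally let
\[
\Psi(\bs v)=\sum\kappa_{6,i}v_i^6+15\sum\kappa_{4,i}v_i^4+10\Bigl(\sum\kappa_{3,i}v_i^3\Bigr)^2,
\]
so that $\Psi(\ba)=\E\xi^6-15$.

\begin{Lemma}\label{lem:one}
Let $p_0=2^{20}$.

\noindent\textbf{(i)} If $p<p_0$, then $\PP(V=0)+\sup_s|\PP(U>s)-\PP(U^*>s)|\le C\beta$.

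\noindent\textbf{(ii)} If $p\ge p_0$, there is a function $H>0$ of $V$, not depending on the law of $\Z$, with $\PP(HV\ne1)\le C\beta p^{-3}$ and the following properties. The variable $\tilde U=\xi^2H$ satisfies
\begin{equation}\label{equ:tail}
|\PP(\tilde U>s)-\PP(\tilde U^*>s)|\le CL(1+s)^{-5},\qquad s\ge0,
\end{equation}
and the differences $\mu_l=\E\tilde U^l-\E(\tilde U^*)^l$ satisfy
\begin{equation}\label{equ:mu}
|\mu_1|\le\frac{C\beta}{\sqrt p},\qquad
\Bigl|\mu_2-\sum_i\kappa_{4,i}a_i^4\Bigr|\le\frac{CL}{\sqrt p},\qquad
|\mu_3-\Psi(\ba)|\le C\beta .
\end{equation}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:one}]
For (i) apply Bentkus' bound to $Q\Z=\sum Z_iQ\be_i$ and the convex sets $\{\et=\bs0\}$ and $\{\pm\xi>x\|\et\|\}$, $x\ge0$. Here $\sum\|Q\be_i\|^3\le p_0^{3/2}\beta$.

Now let $p\ge p_0$, so that $v_0:=\beta^{1/4}\le1/4$. Fix a smooth $\varphi$ with $0\le\varphi'\le1$, $\varphi=3/2$ on $[0,1]$ and $\varphi(s)=s$ for $s\ge2$. Put
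\[
W=v_0\,\varphi(\|\et\|/v_0),\qquad H=W^{-2}.
\]
Then $W\ge\max(\|\et\|,v_0)$, and $W=\|\et\|$ if $\|\et\|\ge2v_0$. With $\partial_i=\partial/\partial Z_i$ we have $|\partial_iW|\le b_i$ and $|\partial_i^jW|\le Cb_i^jW^{1-j}$ for $j=2,3$.

\smallskip\noindent\emph{Step 1: small balls.}
Let $v_0\le v\le1$ and $\chi(\bs x)=(1+\|\bs x\|^2/v^2)^{-60}$. Let $I_j$ be the supremum of $\E\chi(\Pi'\et)$ over all laws satisfying (A) and all projections $\Pi'$ onto subspaces of codimension at most $j$ in the range of $\Pi$. If $\Pi_i'$ projects onto the part of the range of $\Pi'$ orthogonal to $\bw_i$, then
\[
|\partial_i^3\chi(\Pi'\et)|\le Cb_i^3v^{-3}\chi(\Pi'\et)\le Cb_i^3v^{-3}\chi(\Pi_i'\et),
\]
and the last expression does not involve $Z_i$. For $j\le120$ the negative moments of the chi-squared distribution give $\E\chi(\Pi'\et^*)\le Cv^{120}$. We now use Lindeberg's method: replace the $Z_i$ by Gaussian variables one at a time and expand to second order in the replaced variable. This gives
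\[
I_j\le Cv^{120}+C\beta v^{-3}I_{j+1}\le Cv^{120}+CvI_{j+1}.
\]
As $I_{121}\le1$ we obtain $I_1\le Cv^{120}$. Thus $\PP(\|\Pi'\et\|\le v)\le Cv^{120}$ for $v\ge v_0$ and codimension at most one. In particular
\[
\PP(HV\ne1)\le\PP(\|\et\|\le2v_0)\le C\beta^{30}\le C\beta p^{-3}.
\]

\smallskip\noindent\emph{Step 2: envelopes.}
Fix $i$. Write $V-1=p^{-1/2}\zeta_0$ and $\partial_iV=2b_ip^{-1/2}\zeta_i$. Then $\zeta_i$ is a linear form in $\Z$ with variance at most 1. Put
\[
M=1+|\xi|+|\zeta_i|+|\zeta_0|^{1/2},\qquad \Omega=1+1/W .
\]
Let $M_i$ be the value of $M$ at $Z_i=0$. Let $\Omega_i=1+1/\max(\|\Pi_i\et\|,v_0)$, where $\Pi_i$ projects onto the part of the range of $\Pi$ orthogonal to $\bw_i$. Neither involves $Z_i$, and
\[
M\le C(M_i+|Z_i|),\qquad M_i\le C(M+|Z_i|),\qquad \Omega\le\Omega_i .
\]
Whittle's inequalities give $\E M_i^{16}\le C$, and Step~1 gives $\E\Omega_i^{112}\le C$. By H\"older's inequality
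\begin{equation}\label{equ:env}
\E(M_i\Omega_i)^{14}\le C\quad\text{and}\quad \E(M\Omega)^{14}\le C .
\end{equation}
The second bound remains true if the absolute value of another linear form with variance at most 1 is added to $M$. These bounds hold for all laws satisfying (A). Lindeberg's method therefore shows that
\begin{equation}\label{equ:lind}
|\partial_i^3F|\le\omega_i(M\Omega)^{13}\ \text{ for all }i\quad\Longrightarrow\quad|\E F-\E F^*|\le C\sum_i\omega_i .
\end{equation}

\smallskip\noindent\emph{Step 3: moments.}
For $l=1,2$ write $H^l=1-l(V-1)+G_l$. Recall that $H=1/V$ for $V\ge1/4$. As a function of $V$, therefore,
\[
|G_l|\le C(V-1)^2\Omega^{10},\qquad |G_l'|\le C|V-1|\Omega^{10},\qquad |G_l''|+|G_l'''|\le C\Omega^{10}.
\]
Since $|\partial_i^2V|\le2b_i^2$ and $\partial_i^3V=0$, the chain rule gives $|\partial_i^jG_l|\le Cb_i^jp^{-1/2}M^4\Omega^{10}$ for $0\le j\le3$. Hence
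\[
|\partial_i^3(\xi^{2l}G_l)|\le Cp^{-1/2}\bigl\{(a_i^2+b_i^2)b_i+(l-1)|a_i|^3\bigr\}M^8\Omega^{10}.
\]
By (\ref{equ:lind}) the term $\xi^{2l}G_l$ contributes at most $C\beta/\sqrt p$ to $\mu_1$ and at most $CL/\sqrt p$ to $\mu_2$. The other terms are polynomials. As $\xi$ and $\et$ are uncorrelated, expansion in cumulants gives $\E\xi^4=3+\sum\kappa_{4,i}a_i^4$ and
\begin{align*}
\E\xi^2(V-1)&=\sum\kappa_{4,i}a_i^2\|\bw_i\|^2,\\
\E\xi^4(V-1)&=\sum(\kappa_{6,i}a_i^4+6\kappa_{4,i}a_i^2)\|\bw_i\|^2
+6\Bigl\|\sum\kappa_{3,i}a_i^2\bw_i\Bigr\|^2\\
&\quad+4\Bigl(\sum\kappa_{3,i}a_i^3\Bigr)\Bigl(\sum\kappa_{3,i}a_i\|\bw_i\|^2\Bigr).
\end{align*}
These two expectations vanish for Gaussian noise. In general they are bounded in modulus by $C\beta/\sqrt p$ and by $C(\beta/\sqrt p+L\beta)\le CL/\sqrt p$ respectively. This proves the first two parts of (\ref{equ:mu}).

For the third use $|H^3-1|\le Cp^{-1/2}M^2\Omega^6$ and $|\partial_i^jH^3|\le Cb_i^j\Omega^9$ for $1\le j\le3$. As $|a_i|p^{-1/2}\le b_i$, they give
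\[
|\partial_i^3\{\xi^6(H^3-1)\}|\le C(a_i^2+b_i^2)b_iM^6\Omega^9,
\]
and (\ref{equ:lind}) applies.

\smallskip\noindent\emph{Step 4: concentration.}
Let $x\ge0$, $\bar x=1+x$ and $S=\xi-xW$. As $\ba$ may be replaced by $-\ba$, (\ref{equ:tail}) will follow from
\begin{equation}\label{equ:goal}
|\PP(S>0)-\PP(S^*>0)|\le CL\bar x^{-10}.
\end{equation}
For $\eps,l\ge0$ we have
\begin{equation}\label{equ:ind}
1\{S\ge-2\eps\}\le\{2(1+\eps)M\Omega/\bar x\}^l .
\end{equation}
With $\eps=0$ and $l=13$ this proves (\ref{equ:goal}) for $x>L^{-1/3}$. So let $x\le L^{-1/3}$. Then $\bar xc_i\le C$ and $\bar x^2L\le C$ by (\ref{equ:sizes}).

Let $Z_i'$ be independent of $\Z$ with the zero bias distribution of $Z_i$. It has a density, it satisfies $\E Z_if(Z_i)=\E f'(Z_i')$ for absolutely continuous $f$ for which these expectations exist, and $\E|Z_i'|^{14}\le K$. A superscript $[i]$ means that $Z_i$ is replaced by $Z_i'$. For a function $F$ of $(\xi,\et)$ we have $\sum a_i\partial_iF=\partial_\xi F$, and so
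\begin{equation}\label{equ:stein}
\E(\partial_\xi F-\xi F)=\sum_ia_i\,\E\bigl\{\partial_iF-(\partial_iF)^{[i]}\bigr\}.
\end{equation}
Put $T_i=2+|Z_i|+|Z_i'|$ and $\eps_i=\bar xc_iT_i$. Let $S_i$ be the value of $S$ at $Z_i=0$; it is independent of $T_i$. Since $|\partial_iS|\le\bar xc_i$, any two of $S,S^{[i]},S_i$ differ by at most $\eps_i$. Since $|\partial_i^2S|\le C\bar xc_i^2\Omega_i$, (\ref{equ:env}) and (\ref{equ:ind}) with $l=12$ give
\begin{equation}\label{equ:curv}
\sum_i|a_i|\,\E\bigl(1\{S\ge-2\eps\}\,|\partial_iS-(\partial_iS)^{[i]}|\bigr)\le CL(1+\eps)^{12}\bar x^{-11}.
\end{equation}
Let $\pi(\eps)=\PP(|S|\le\eps)$. As $\PP(|Z_i|\le2)\ge3/4$,
\begin{equation}\label{equ:Si}
\PP(|S_i|\le\eps)\le\tfrac43\,\pi(\eps+2\bar xc_i).
\end{equation}

For an $\eps_0>0$ to be chosen put
\[
\Theta=\sup_{\eps\ge\eps_0}\frac{\pi(\eps)}{\eps(1+\eps)^{13}}<\infty .
\]
Given $\eps\ge\eps_0$, let $\psi(-\infty)=0$ and let $\psi'$ be 1 on $[-\eps,\eps]$, 0 outside $[-2\eps,2\eps]$ and linear in between. By (\ref{equ:ind}), $|\E\xi\psi(S)|\le C\eps(1+\eps)^{13}\bar x^{-13}$. Furthermore
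\[
|\psi'(S)-\psi'(S^{[i]})|\le\min(1,\eps_i/\eps)\,1\{|S_i|\le2\eps+\eps_i\}.
\]
By (\ref{equ:Si}) its expectation is at most
\[
C\Theta(1+\eps)^{13}\,\E\eps_i(1+\eps_i)^{13}\le C\Theta(1+\eps)^{13}\bar xc_i .
\]
Taking $F=\psi(S)$ in (\ref{equ:stein}) and using (\ref{equ:curv}) we find
\[
\pi(\eps)\le\E\psi'(S)\le C_0(1+\eps)^{13}\bigl(\eps\bar x^{-13}+L\bar x^{-11}+\Theta L\bar x^2\bigr),
\]
where $C_0$ depends only on $K$. The choice $\eps_0=2C_0L\bar x^2$ gives $\Theta\le C\bar x^{-13}+\Theta/2$. As $\eps_0\le C$, we conclude that
\begin{equation}\label{equ:conc}
\pi(\eps)\le C\bar x^{-13}(\eps+L\bar x^2)(1+\eps)^{13}\quad\text{for all }\eps>0 .
\end{equation}

\smallskip\noindent\emph{Step 5: Stein's equation.}
Let $\bar\Phi=1-\Phi$ and $\mathcal M(w)=\bar\Phi(w)/\Phi'(w)=\int_0^\infty e^{-ws-s^2/2}ds$. For $z\ge0$ put
\[
f(w,z)=\begin{cases}-\mathcal M(w)\Phi(z),&w>z,\\-\mathcal M(-w)\bar\Phi(z),&w\le z.\end{cases}
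\]
Then $\partial_wf-wf=1\{w>z\}-\bar\Phi(z)$. Across the line $w=z$ the function $f$ is continuous, while $\partial_wf$ and $\partial_zf$ jump by $1$ and $-1$. So $f_0=f-(w-z)_+$ is $C^1$ and piecewise $C^2$.

The first and second derivatives of $f_0$ are bounded by $C$ for $w\ge z$, by $C(1+z)e^{(w^2-z^2)/2}$ for $0\le w\le z$, and by $C(1+z)e^{-z^2/2}$ for $w\le0$. Distinguishing $w\ge z/2$ from $w<z/2$, they are all at most $C(1+|w|)^{13}(1+z)^{-12}$. As $1+xW\ge\bar x/\Omega$, we get
\[
|\partial_i^2f_0(\xi,xW)|\le Cc_i^2\bar x^{-10}(M\Omega)^{13}
\]
for almost every value of the $i$th coordinate.

Now take $F=f(\xi,xW)=f_0(\xi,xW)+S_+$ in (\ref{equ:stein}), with $\partial_iS_+=1\{S>0\}\partial_iS$. The left hand side is $\PP(S>0)-\E\bar\Phi(xW)$. On the right, $f_0$ contributes at most $CL\bar x^{-10}$ by the last display and (\ref{equ:env}). The contribution of $S_+$ is at most (\ref{equ:curv}) with $\eps=0$ plus
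\[
\sum_i|a_i|\,\bar xc_i\,\PP(|S_i|\le\eps_i)\le C\sum_ic_i^2\bar x^{-12}(\bar xc_i+L\bar x^2)\le CL\bar x^{-10},
\]
where we used (\ref{equ:Si}) and (\ref{equ:conc}). Finally $|\partial_i^3\bar\Phi(xW)|\le Cb_i^3\bar x^{-10}\Omega^{13}$. So by (\ref{equ:lind}), $\E\bar\Phi(xW)$ is within $C\beta\bar x^{-10}$ of $\E\bar\Phi(xW^*)=\PP(S^*>0)$. This proves (\ref{equ:goal}).
\end{proof}

\subsection{Details and proofs for the successive residuals}

We define projections $Q_t$ of rank $N-t$ recursively for $t=1,\ldots,m$, and put
\[
R_t=\|Q_t\br\|^2,\qquad \br_t=Q_t\br/\|Q_t\br\|,\qquad \theta_t=(N-t)/N .
\]
At step $t$ we condition on $\Z_1,\ldots,\Z_{t-1}$ and use the notation of the previous subsection with $Q=Q_{t-1}$, $\ba=\br_{t-1}$, $\Z=\Z_t$ and $p=N-t$. If $V>0$, then $Q_t$ is obtained by removing the direction $Q\Z$ from the range of $Q$. If $V=0$, we remove instead some direction orthogonal to $\ba$, chosen measurably. In both cases
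\[
R_t=R_{t-1}/(1+U/p)>0 .
\]
Unless $V=0$ at some step, $R_m=\RSS/\rss_0$.

\begin{Lemma}\label{lem:resid}
For every unit vector $\bu$ in the range of $Q_0$ and $0\le t\le m$,
\[
\E\|Q_t\bu\|^4\le C\theta_t^2\quad\text{and}\quad
\E\bigl(\bu^\top\br_t-\theta_t^{1/2}\bu^\top\br\bigr)^4\le CN^{-2}.
\]
If $N-t\ge p_0$, then $\E(R_t/\theta_t-1)^2\le C\{1/(N-t)-1/N\}$.
\end{Lemma}

We also need to know how smooth the logarithm of a Beta variable is.

\begin{Lemma}\label{lem:beta}
Let $d'\ge1$ and $p'\ge d'+8$ be integers, $B\sim\Beta(d'/2,(p'-d')/2)$ and $s^2=1/d'-1/p'$. The density of $\log B$ is bounded by $C/s$. Its distributional derivatives of order $l\le4$ are signed measures with total variation norm at most $Cs^{-l}$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:resid}]
Consider a step with $p\ge p_0$. Write $\E'$ for the conditional expectation and $v=\|Q\bu\|^2$. The exceptional event $\{HV\ne1\}$ has conditional probability at most $Cp^{-3}$. All moments needed below are bounded by (\ref{equ:env}) and the remark following it. If $v=0$ the one-step estimates are trivial, so let $v>0$.

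We have $\|Q_t\bu\|^2=v(1-Y)$ with $0\le Y\le1$. Off the exceptional event
\[
Y=\frac{\zeta^2H}{p+\xi^2H},\qquad \zeta=v^{-1/2}\bu^\top Q\Z .
\]
Writing $\zeta=\sum h_iZ_i$ with $\sum h_i^2=1$,
\[
\E'\zeta^2(V-1)=2\Bigl\|\sum h_i\bw_i\Bigr\|^2+\sum\kappa_{4,i}h_i^2\|\bw_i\|^2=O(1/p).
\]
As $H=1-(V-1)+G_1$, this gives $\E'\zeta^2H=1+O(1/p)$. Hence $\E'Y=1/p+O(p^{-2})$ and $\E'Y^2=O(p^{-2})$, that is
\[
\E'(1-Y)^l=\{p/(p+1)\}^l\{1+O(p^{-2})\},\qquad l=1,2 .
\]
Since $\theta_t/\theta_{t-1}=p/(p+1)$, iteration shows that for $N-t\ge p_0$
\[
\E\bigl(\|Q_t\bu\|^2/\theta_t\bigr)^l=1+O\bigl(1/(N-t)-1/N\bigr),\qquad l=1,2 .
\]
This proves the first claim for such $t$, and with $\bu=\br$ the last claim. For $N-t<p_0$ the first claim follows because $\|Q_t\bu\|\le1$ is non-increasing in $t$.

Next put $z_t=\bu^\top\br_t-\theta_t^{1/2}\bu^\top\br$. Then $z_t=(1+1/p)^{-1/2}z_{t-1}+e$, where
\[
e=\bu^\top\br_t-(1+1/p)^{-1/2}\bu^\top\ba,\qquad |e|\le2\sqrt v .
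\]
Off the exceptional event $\br_t=(1+\xi^2H/p)^{-1/2}(\ba-\xi H\,\Pi\Z/p)$, so that
\[
e=\bigl\{(1+\xi^2H/p)^{-1/2}-(1+1/p)^{-1/2}\bigr\}\bu^\top\ba-(1+\xi^2H/p)^{-1/2}\,\xi H\,\bu^\top\Pi\Z/p .
\]
Here $|\bu^\top\ba|\le\sqrt v$ and $|H-1|\le p^{-1/2}M^2\Omega^2$. The linear form $\bu^\top\Pi\Z$ has variance at most $v$ and is uncorrelated with $\xi$. Expanding the square roots to first order and allowing for the exceptional event, we obtain
\[
|\E'e|\le\frac Cp\Bigl(\frac vp\Bigr)^{1/2},\qquad \E'e^2\le\frac Cp\,\frac vp,\qquad \E'e^4\le\frac Cp\Bigl(\frac vp\Bigr)^2 .
\]
Now $(z+e)^4\le z^4+4z^3e+C(z^2e^2+e^4)$ and $(1+1/p)^{-2}\le1-3/(2p)$. With Young's inequality it follows that
\[
\E'z_t^4\le(1-1/p)z_{t-1}^4+Cp^{-1}(v/p)^2 .
\]
By the first claim $\E(v/p)^2\le CN^{-2}$. As $z_0=0$, induction gives $\E z_t^4\le CN^{-2}$ for $N-t\ge p_0$. For $N-t<p_0$ use $|z_t|\le\|Q_t\bu\|+\theta_t^{1/2}$.
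\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:beta}]
The product of independent $\Beta(a,b)$ and $\Beta(a+b,b')$ variables is $\Beta(a,b+b')$. Hence $-\log B$ is the sum of $j'=\lfloor(p'-d')/2\rfloor\ge4$ independent exponential variables with rates $d'/2+\nu$, $0\le\nu<j'$, and possibly one more independent term. The variances of the exponentials add up to at least $2/d'-2/(d'+2j')\ge s^2$.

Group the exponentials according to $\nu$ modulo 4. Rates whose indices differ by at most 3 differ by a factor of at most 7, so each of the four sums has variance at least $cs^2$. Each sum has a log-concave density. This density is unimodal and bounded by $C/s$, so its total variation is at most $C/s$. In the convolution, apply each derivative to a different one of the four densities.
\end{proof}

We record what Lemmas~\ref{lem:one} and~\ref{lem:resid} say about step $t$. Put $\vartheta=\theta_{t-1}=(p+1)/N$ and write $a_i=\vartheta^{1/2}r_i+s_i$. Lemma~\ref{lem:resid}, with $\bu$ proportional to $Q_0\be_i$, gives $\E s_i^4+\E b_i^4\le C\ell_i^2$. Since $\ell_i\le1/p$, the variable
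\[
\Gamma=\sum_i(r_i^2+s_i^2+b_i^2)(|s_i|+b_i)+\sqrt p\sum_is_i^4
\]
satisfies
\begin{equation}\label{equ:Gamma}
\E\Gamma\le C\Lambda,\qquad \beta\le C\Gamma,\qquad L\le C(\vartheta^{3/2}\rho_3+\Gamma).
\end{equation}
On the unit ball $|\Psi(\bs v)-\Psi(\bs v')|\le C\sum|v_i-v_i'|\{v_i^2+(v_i')^2\}$, and the same bound holds for $\sum v_i^4$. For $p\ge p_0$, (\ref{equ:mu}) and (\ref{equ:basic}) therefore yield
\begin{equation}\label{equ:mu2}
\begin{gathered}
|\mu_1|\le C\Gamma/\sqrt p,\qquad |\mu_2|\le C(\kappa\vartheta^2\rho_4+\vartheta\Lambda+\Gamma/\sqrt p),\\
|\mu_3-\bar\mu_3|\le C\Gamma,\qquad |\bar\mu_3|\le C\vartheta^{3/2}\rho_3,
\end{gathered}
\end{equation}
where $\bar\mu_3=\Psi(\vartheta^{1/2}\br)$ is not random. Summing the bound $\PP(V=0)\le C\Lambda p^{-3}$ over all steps gives
\begin{equation}\label{equ:degenerate}
\PP(V=0\text{ at some step})\le C\Lambda .
\end{equation}

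\subsection{Details and proofs for Section~\ref{sec:main}}

Let $\Delta_t$ be the Kolmogorov distance between the law of $R_t$ and $\Beta((N-t)/2,t/2)$. By (\ref{equ:degenerate}) it suffices to prove the bounds for $\Delta_m$ in place of $\Delta$. Put
\[
X_t=\log R_t,\qquad \theta=d/N,\qquad \sigma_p^2=\frac1d-\frac1p,\qquad \sigma^2=\sigma_N^2=\frac m{dN}\le1 .
\]
At step $t$ we write $j=m-t=p-d$ for the number of steps which remain.

Let $B_p\sim\Beta(d/2,(p-d)/2)$ be independent of the noise, with $B_d=1$. For a bounded function $h$ put $h_p(v)=\E h(v+\log B_p)$. As $B_{p+1}$ has the law of $B_p/(1+U^*/p)$, telescoping gives
\begin{equation}\label{equ:tele}
\E h(X_m)-\E h(\log B_N)=\sum_{t=1}^mD_t,\qquad D_t=\E\{g(U)-g(U^*)\},
\end{equation}
where $g(s)=h_p(X_{t-1}-\log(1+s/p))$ depends on the past.

For $p\ge p_0$ we replace $U,U^*$ by $\tilde U,\tilde U^*$ in $D_t$. The total cost is at most $C\Lambda\|h\|_\infty$. Let $\mathcal K_0(s)$ be the difference of the two conditional tails in (\ref{equ:tail}), and put $\mathcal K_{l+1}(s)=\int_s^\infty\mathcal K_l$. Then $|\mathcal K_l(s)|\le CL(1+s)^{-2}$ for $l\le3$. For smooth $h$, integration by parts gives
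\begin{equation}\label{equ:taylor}
D_t=\E\Bigl\{\sum_{\nu=1}^l\frac{\mu_\nu}{\nu!}\,g^{(\nu)}(0)+\int_0^\infty g^{(l+1)}(s)\mathcal K_l(s)\,ds\Bigr\},\qquad l=0,\ldots,3 .
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{the:upper}]
Put $\delta_t=\kappa\theta_t\rho_4+\rho_3/\sqrt t+\Lambda$ and $\delta=\delta_m$. We show by induction on $m$ that $\Delta_m\le C_*\delta$. The constant $C_*$ is fixed at the end, and no other constant depends on it.

If $m<20$, let $h$ be the indicator of a half-line. Then $g$ is monotone with values in $[0,1]$, and Lemma~\ref{lem:one} gives $|D_t|\le C\E L\le C(\rho_3+\Lambda)$. Hence $\Delta_m\le C\delta$.

Now let $m\ge20$ and $0<\eps\le1$. Let $h$ be a translated and rescaled copy of a fixed smooth function, increasing from 0 to 1 on an interval of length $\eps\sigma$. By Lemma~\ref{lem:beta},
\[
\Delta_m\le C\eps+\sup_h\Bigl|\sum_tD_t\Bigr| .
\]
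By Lemma~\ref{lem:one}(i) the steps with $p<p_0$ contribute at most $C\Lambda$. From now on $p\ge p_0$.

\smallskip\noindent\emph{Derivatives of $g$.}
Put $\tau=\max(\sigma_p,\eps\sigma)$ if $j\ge8$, and $\tau=\eps\sigma$ otherwise. Then $\tau\le\sigma\le1$. By Lemma~\ref{lem:beta} and the choice of $h$,
\begin{equation}\label{equ:hp}
\|h_p^{(l)}\|_\infty\le\|h_p^{(l+1)}\|_1\le C\tau^{-l},\qquad 0\le l\le4 .
\end{equation}
Let $\bar\Delta=3C_*\delta$. We claim that for $1\le l\le4$ and all $v$
\begin{equation}\label{equ:hp2}
\E|h_p^{(l)}(X_{t-1}-v)|\le C\tau^{-l}\Bigl(\frac\tau\sigma+\bar\Delta\Bigr),\qquad
|\E h_p^{(l)}(X_{t-1})|\le C(\sigma^{-l}+\bar\Delta\tau^{-l}).
\end{equation}
If $j>\min(d,m/2)$, then $j\ge8$ and $\sigma_p^2=j/(dp)\ge\sigma^2/2$, so (\ref{equ:hp}) suffices. Otherwise $t-1\ge\max(9,m/3)$ and $p+1\le3d$. Hence $\delta_{t-1}\le3\delta$, and $\Delta_{t-1}\le\bar\Delta$ by the induction hypothesis. Both $h_p^{(l)}$ and its modulus have total variation at most $C\tau^{-l}$. At a cost of $C\bar\Delta\tau^{-l}$ we may thus replace $R_{t-1}$ by a $\Beta((p+1)/2,(t-1)/2)$ variable. For this variable Lemma~\ref{lem:beta} applies with $s^2\ge\sigma^2/9$. The bound on the density gives the first part of (\ref{equ:hp2}), and $l$ integrations by parts give the second.

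The derivative $g^{(l)}(s)$ is $(p+s)^{-l}$ times a fixed linear combination of $h_p',\ldots,h_p^{(l)}$ evaluated at $X_{t-1}-\log(1+s/p)$. With $\lambda=p\tau$ it follows that, for $1\le l\le4$,
\begin{equation}\label{equ:g}
\begin{gathered}
|g^{(l)}|\le C\lambda^{-l},\qquad \E|g^{(l)}(s)|\le C\lambda^{-l}(\tau/\sigma+\bar\Delta),\\
|\E g'''(0)|\le C\{(p\sigma)^{-3}+\bar\Delta\lambda^{-3}\}.
\end{gathered}
\end{equation}
We also note that
\begin{equation}\label{equ:psigma}
(p\sigma)^2\ge mp/N\ge m\vartheta/2 .
\end{equation}

\smallskip\noindent\emph{The steps with $j<8$.}
Use (\ref{equ:taylor}) with $l=0$, split $L$ as in (\ref{equ:Gamma}), and note that $\int|g'|\le1$. This gives
\[
|D_t|\le C\Lambda+C\vartheta^{3/2}\rho_3\,\frac{\eps+\bar\Delta}{p\sigma\eps}\le C\delta(1+\bar\Delta/\eps).
\]

\smallskip\noindent\emph{The steps with $j\ge8$.}
Use (\ref{equ:taylor}) with $l=3$, together with (\ref{equ:Gamma}) and (\ref{equ:mu2}). Here $\lambda^2\ge jp/d\ge j$. By the first bound in (\ref{equ:g}), the terms containing $\Gamma$ add up to at most
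\begin{equation}\label{equ:sum1}
C\Lambda\sum_j\Bigl(\frac1{\lambda\sqrt p}+\frac1{\lambda^3}\Bigr)
\le C\Lambda\sum_{j\ge1}\Bigl(\frac{\sqrt d}{(d+j)\sqrt j}+j^{-3/2}\Bigr)\le C\Lambda .
\end{equation}
The remaining terms have non-random coefficients, so the other two bounds in (\ref{equ:g}) apply to them. Put $J=m\tau^2/\sigma^2$. Then $J\ge\max(j,m\eps^2)$ and $\lambda^2=p^2J/(dN)$. As $\vartheta\ge\theta$,
\[
\frac\vartheta{\lambda^2}\le\frac{\vartheta^2}{\theta\lambda^2}\le\frac4J
\quad\text{and}\quad
\kappa\vartheta^2\rho_4+\vartheta\Lambda\le\delta\,\frac{\vartheta^2}\theta .
\]
Using also (\ref{equ:psigma}), the terms with $g''$, $g'''$ and $g^{(4)}$ are at most $C$ times
\[
\delta\Bigl(\frac1{\sqrt{Jm}}+\frac{\bar\Delta}J\Bigr),\qquad
\rho_3\Bigl(\frac1{m^{3/2}}+\frac{\bar\Delta}{J^{3/2}}\Bigr),\qquad
\rho_3\Bigl(\frac1{m^{1/2}j^{3/2}}+\frac{\bar\Delta}{J^{3/2}}\Bigr)
\]
respectively. Summing over $8\le j<m$ we have
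\[
\sum(Jm)^{-1/2}\le2,\qquad \sum J^{-1}\le2/\eps,\qquad \sum J^{-3/2}\le3/(\eps\sqrt m).
\]
So these terms add up to at most $C\delta(1+\bar\Delta/\eps)$.

\smallskip\noindent\emph{Closing the induction.}
We have shown that
\[
\Delta_m\le C_1(\eps+\delta+3C_*\delta^2/\eps)
\]
for some $C_1\ge1$ depending only on $K$. Let $C_*$ be at least $14C_1^2$ and large enough to cover the case $m<20$. If $6C_1\delta>1$, then $\Delta_m\le C_*\delta$ trivially. Otherwise take $\eps=6C_1\delta$ to obtain $\Delta_m\le7C_1^2\delta+C_*\delta/2\le C_*\delta$. This proves (\ref{equ:main}).

\smallskip\noindent\emph{The factor $\gamma^3$.}
For an integer $\nu\ge1$ put $\gamma'=\{(1-\gamma^2)/\nu\}^{1/2}$. Consider the isometry $\iota\bu=(\gamma\bu,\gamma'\bu,\ldots,\gamma'\bu)$ from $\R^n$ into $\R^{n(1+\nu)}$. Extend $\Z_t$ to a vector $\Z_t^+$ in this space by appending independent $N(0,1)$ entries. Then $\iota^\top\Z_t^+$ has the law of $\gamma\Z_t+\sqrt{1-\gamma^2}\,\bs G_t$.

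Take data in the larger space with projection $\iota Q_0\iota^\top$ and residuals $\iota\br$. They have the same $N,m,d$. Their ratio $\RSS/\rss_0$ for the noise $\Z_t^+$ equals that of the original data for the noise $\iota^\top\Z_t^+$. As $\nu\to\infty$, their values of $\rho_4,\rho_3,\Lambda$ tend to $\gamma^4\rho_4,\gamma^3\rho_3,\gamma^3\Lambda$. Now apply (\ref{equ:main}).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{the:lower}]
Write $\kappa_4=\pm\kappa$ for the common fourth cumulant. Fix a smooth $\phi$ with compact support and $\phi(z)=z^2$ on $[-1,1]$. In (\ref{equ:tele}) take
\[
h(v)=\phi\bigl((v-\log\theta)/(A\sigma)\bigr),
\]
where $A\ge1$ depends only on $K$ and is chosen below. If $d\le\max(p_0,4A^2)$, then $\kappa\theta\rho_4\le C\rho_3/\sqrt m$ and there is nothing to prove. Otherwise $A\sigma\le1/2$, and $p\ge p_0$ at every step.

We have $\E g''(0)=p^{-2}\,\E(h''+h')(\log Y)$ with $Y=R_{t-1}B_p$. By Lemma~\ref{lem:resid}, $\E(R_{t-1}/\vartheta-1)^2\le C\sigma^2$. The Beta variance gives $\E(pB_p/d-1)^2\le2\sigma^2$. Also $\vartheta d/p=\theta(1+1/p)$ and $1/p\le\sqrt2\,\sigma$. Hence $\E(Y/\theta-1)^2\le C\sigma^2$, and
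\[
\PP\bigl(|\log(Y/\theta)|>A\sigma\bigr)\le CA^{-2}.
\]
Off this event $(h''+h')(\log Y)\ge(A\sigma)^{-2}$, and everywhere $|h''+h'|\le C(A\sigma)^{-2}$. The constants in these two bounds do not depend on $A$. So we can fix $A$ such that, with $\lambda=p\sigma$,
\[
\E g''(0)\ge\frac1{2A^2\lambda^2}\quad\text{at every step.}
\]

By (\ref{equ:mu}), (\ref{equ:sizes}) and the remark after (\ref{equ:Gamma}), $|\mu_2-\kappa_4\vartheta^2\rho_4|\le C\Gamma$. Moreover $|g^{(l)}|\le C\lambda^{-l}$ for $l\le3$, and $\lambda\ge2^{-1/2}$. From (\ref{equ:taylor}) with $l=2$ and (\ref{equ:psigma}) we obtain
\[
\Bigl|D_t-\tfrac12\kappa_4\vartheta^2\rho_4\,\E g''(0)\Bigr|
\le C\Lambda\Bigl(\frac1{\lambda\sqrt p}+\frac1{\lambda^2}\Bigr)+\frac{C\rho_3}{m^{3/2}} .
\]
Here $\sum_t\lambda^{-2}=\sigma^{-2}\sum_{p=d}^{N-1}p^{-2}\le2$. Since $\lambda^2\ge p^2\sigma_{p+1}^2\ge(j+1)p/(2d)$, the sum of $1/(\lambda\sqrt p)$ is bounded as in (\ref{equ:sum1}). Finally $\sum_t\vartheta^2/\lambda^2\ge m/(N\sigma)^2=\theta$. Therefore
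\[
|\E h(X_m)-\E h(\log B_N)|\ge\frac{\kappa\theta\rho_4}{4A^2}-C\Bigl(\frac{\rho_3}{\sqrt m}+\Lambda\Bigr).
\]
The left hand side is at most $\Delta_m$ times the total variation of $\phi$, and the theorem follows.
\end{proof}

\end{document}
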